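# Constrained Lipschitz Monotone Equations Observed through an Unknown Smooth, Strongly Monotone Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract** Aji et al. proved that their inertial spectral projection methods satisfy $\liminf\|H(x_k)\|=0$ when $H$ is monotone, is Lipschitz continuous and has a zero in a closed convex set $C$. We keep the last two hypotheses and ask only that $\Phi\circ H$ be monotone for some strongly monotone map $\Phi$ with bounded, Lipschitz Jacobian. The map $\Phi$ is unknown and is not restricted to a parametric family. We give a new deterministic derivative-free algorithm that needs no problem constants. Its iterates lie in $C$ and converge to the solution nearest the starting point. The number of evaluations needed for residual $\varepsilon$ is polynomial in the dimension, the conditioning and scaled curvature of $\Phi$, and the logarithms of $1/\varepsilon$, the Lipschitz constant and the initial distance. Evaluations are exact and may be made outside $C$, and other work is not counted. Exponentially many evaluations can be necessary if the nonlinearity acts on the argument instead, or if monotonicity of $\Phi\circ H$ is required only relative to one solution.

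**MSC:** 90C56, 65H10, 47H05, 90C60

**Keywords:** Derivative-Free Method; Nonlinear Monotone Equations; Convex Constraints; Continuation; Evaluation Complexity

## 1. Introduction

Given a mapping $H:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $C\subset\mathbb R^n$, we study the problem

$$H(x)=0,\qquad x\in C, \tag{1.1}$$

when $H$ is available only through its values. We write $S$ for the solution set. The usual hypothesis is monotonicity: $\langle H(x)-H(y),x-y\rangle\ge0$ for all $x,y$.

Solodov and Svaiter [2] solved monotone equations by projecting onto hyperplanes that separate the iterate from the solutions. Zhang and Zhou [3] combined this step with a spectral direction, and Yu et al. [4] added convex constraints. Aji et al. [1] compute the spectral coefficient from the inertial points $w_k=x_k+\alpha_k(x_k-x_{k-1})$. Their main result [1, Theorem 2.8] is

$$\liminf_{k\to\infty}\|H(x_k)\|=0 \tag{1.2}$$

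for monotone Lipschitz $H$ with $S\ne\emptyset$. Hamiss et al. [5] obtain (1.2) for a related method without Lipschitz continuity, and they review pseudomonotone variants. These analyses all rest on the Minty inequality

$$\langle H(z),z-x^*\rangle\ge0\qquad\text{for all } z, \tag{1.3}$$

where $x^*\in S$.

Anagnostides et al. [6] solve Lipschitz variational inequalities under the Minty condition in time polynomial in $n$ and $\log(1/\varepsilon)$. They also treat a range of the weak Minty condition of [7]. Fixed points of contractions in an unknown Mahalanobis norm can be computed efficiently too. Daskalakis et al. [8, Section 1.2] describe that earlier result and extend it to families built from finitely many known features. Laude and Patrinos [9] compose a monotone operator with a known nonlinear preconditioner.

Here we consider mappings of the form

$$H=\Phi^{-1}\circ G, \tag{1.4}$$

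where $G$ is monotone, $\Phi$ is smooth and strongly monotone, and neither factor is known or can be evaluated. Monotone mappings are the case $\Phi=\mathrm{id}$. The class also contains mappings that are monotone in an unknown inner product, and monotone systems whose residuals are read through uncalibrated, possibly coupled, nonlinear sensors. The results are as follows.

- For Lipschitz $H$ of the form (1.4) with $S\neq\emptyset$, a new algorithm converges to the solution nearest $x_0$. Iteration $k$ uses $(n+k)^{O(1)}$ evaluations, and $\|H(x_k)\|\le2^{-k}$ from an explicit index on (Theorem 2.9). This weakens the monotonicity hypothesis behind (1.2) and strengthens its conclusion.
- The class contains mappings for which (1.3) fails even after $H$ is multiplied by any nonzero matrix (Example 3.1).
- If the factors in (1.4) are interchanged, or if $G$ satisfies only (1.3), the number of evaluations needed can be exponential in $n$ (Theorem 3.2).

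We know of no earlier polynomial bound for the class (1.4). The method first follows the path $H(z)+\mu(z-y)=0$. Near each point of this path the curvature of $\Phi$ causes only a weak Minty error, so a matrix model of $\Phi$ can be learned locally and then discarded. The end of the path is an oblique projection of $y$ onto the approximate zeros. Its unknown direction does not give a separating hyperplane, so we use it as a membership test in order to reach $C$.

Several tools are borrowed. Continuation is classical [10]. The extra step before an ellipsoid cut comes from [6], and searching over affine test maps is close to the approach described in [8]. Recovering separation from membership goes back to Yudin and Nemirovski; see [11, 12]. Our version allows a chain of sets that need not be close to one another. Enlarging a simplex by exchanging vertices is due to Lenstra [13].

Section 2 gives the algorithms and their analysis. Section 3 contains the example and the lower bounds.

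## 2. Proposed algorithms and convergence results

**Definition 2.1.** The closed Euclidean ball is denoted by $\mathbb B(x,t)$. For a nonempty closed convex set $Y$, the point of $Y$ nearest to $x$ is $P_Y(x)$. It satisfies

$$\|P_Y(x)-y\|\le\|x-y\|\qquad(y\in Y). \tag{2.1}$$

**Definition 2.2.** Let a half-space have the centre of an ellipsoid in $\mathbb R^m$ on its boundary. To *cut* the ellipsoid is to replace it by the smallest ellipsoid containing its intersection with the half-space. This multiplies the volume by at most $e^{-1/(2(m+1))}$ [11, Chapter 3].

Algorithms 1–3 use an integer $k\ge2$, a tolerance $\varepsilon\in(0,1]$ and the constants

$$\rho=12n^3,\quad D=1000n^3k,\quad r=\frac1{1440k^5},\quad a=\frac1{1000n\rho},\quad q=10^5n^2\rho^3+2,$$

$$\Gamma=D^{q+8},\quad \sigma=\varepsilon\Gamma^{-n-1},\quad \Lambda=\lceil\log_2(D/\sigma)\rceil,\quad J=1+2nq\Lambda^2,$$

$$\delta_j=\sigma^{3(J+1-j)}\qquad(0\le j\le J).$$

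For a matrix, $\|\cdot\|$ is the operator norm. Pairs $(N,b)\in\mathbb R^{n\times n}\times\mathbb R^n$ are regarded entrywise as points of a Euclidean space of dimension $m=n^2+n$. We use the compact convex set

$$\mathcal M=\{(N,b):\ \|N\|\le2,\ \|b\|\le2,\ \langle Nv,v\rangle\ge\|v\|^2/(2k)\text{ for all }v\}.$$

For a given $y$, put

$$F_\mu(u)=\frac{H(u)+\mu(u-y)}{1+\mu}.$$

All choices below are made by a fixed rule.

**Algorithm 1: Continuation with a local matrix model**

**Input:** $y\in\mathbb R^n$ and $\lambda\in(0,1]$.

**Step 0:** Set $c=y$, $\mu=2kD/r$ and $\eta=\lambda\sigma/2$.

**Step 1:** Let $\mathcal E=\mathbb B(0,2\sqrt{n+1})\subset\mathbb R^m$.

**Step 2:** Let $(N,b)$ be the centre of $\mathcal E$. If it lies outside $\mathcal M$, cut $\mathcal E$ with a half-space containing $\mathcal M$ and repeat this step. Otherwise set $x=c+rN^{-1}b$. If $\|F_\mu(x)\|\le\eta$, go to Step 4.

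**Step 3:** Set
$$u=x-\tfrac1{4k}N^{-1}F_\mu(x),\qquad g(N',b')=\langle F_\mu(u),\,N'(u-c)-rb'\rangle .$$
Cut $\mathcal E$ with $\{g\ge g(N,b)\}$ and go to Step 2.

**Step 4:** If $\mu=\lambda$, return $x$. Otherwise set $c=x$, replace $\mu$ by $\max\{\lambda,(1-\frac r{4k^2D})\mu\}$ and go to Step 1.

For $0\le j<J$, let $Q_j(y)$ be the output for $\lambda=\delta_{j+1}/D^2$.

**Algorithm 2: Projection method driven by membership tests**

**Input:** A nonempty closed convex set $Y\subset\mathbb B(0,\rho)\subset\mathbb R^d$, with $d\le n$, and tests $T_0,\dots,T_{q-1}$ that accept or reject points of $\mathbb R^d$.

**Step 0:** Choose $y\in Y$.

**Step 1:** If $T_{q-1}$ accepts $0.9y$, return $y$. Otherwise set $v=y$ and $\ell=0$, and define
$$\varphi_i(v')=\tfrac{10}9+10\|v'-y\|^2+10a^2i\qquad(i\ge0).$$

**Step 2:** Consider the $2d$ points $v'=v\pm ae_i$, where the $e_i$ are the coordinate vectors. If $T_{q-2-\ell}$ rejects $v'/\varphi_{\ell+1}(v')$ for one of them, replace $(v,\ell)$ by $(v',\ell+1)$ and repeat this step.

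**Step 3:** Replace $y$ by $P_Y\big(y-\frac15(v-y)\big)$. If this step has been executed more than $10^4\rho^2$ times, stop without output. Otherwise go to Step 1.

**Algorithm 3: Moving an approximate zero into the constraint set**

**Input:** $H$, a closed convex set $X\subset\mathbb B(0,1)$, $k$ and $\varepsilon$.

**Step 0:** Set $\bar z=Q_0(0)$, $j=1$ and $\gamma=5k$.

**Step 1:** If $\gamma\le\varepsilon/2$, return $P_X(\bar z)$. Otherwise set $B=\sigma I$.

**Step 2:** Set $W=B/(2n)$ and $p=\bar z+W\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. Let $s_1\ge\dots\ge s_n$ be the singular values of $W$, with orthonormal left singular vectors $f_i$. Choose $\tau\in\{\varepsilon\Gamma^{-1},\dots,\varepsilon\Gamma^{-n-1}\}$ such that no $s_i$ lies in $(\tau,\Gamma\tau)$. This is possible because these $n+1$ intervals are disjoint. Let $d$ be the number of $s_i\ge\Gamma\tau$, and put
$$\iota(v)=p+\sum_{i\le d}s_iv_if_i\qquad(v\in\mathbb R^d).$$

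**Step 3:** Compute the following *candidates*, and then increase $j$ by $q$.

(a) The points $Q_j(p\pm D^2\tau f_i)$ for $i>d$.

(b) The points $Q_{j+q-1}(\iota(0.9y))$, where $y$ ranges over the outputs of Algorithm 2 on the nonempty sets among
$$Y_0=\{v\in\mathbb B(0,\rho):\operatorname{dist}(\iota(v),X)\le\gamma/10\},$$
$$Y_i^\pm=\{v\in\mathbb B(0,\rho):\ \pm v_i\ge12n^2,\ \operatorname{dist}(\iota(v),X)\le4\gamma\},\quad1\le i\le d.$$
Here $T_i$ accepts $v$ when $\|Q_{j+i}(\iota(v))-\iota(v)\|\le D^{8+i}\tau$.

**Step 4:** If a candidate $z$ has $\operatorname{dist}(z,X)\le\gamma/2$, set $\bar z=z$, halve $\gamma$ and go to Step 1. Otherwise take a candidate with
$$\operatorname{dist}(z,X)\le5\gamma,\qquad\|W^{-1}(z-p)\|\ge9n^2. \tag{2.2}$$
Let $i$ index an entry of $B^{-1}(z-\bar z)$ of largest modulus. Replace column $i$ of $B$ by $(z-\bar z)/2$ and go to Step 2.

**Algorithm 4: The complete method**

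**Input:** $x_0\in C$.

**Step 0:** If $H(x_0)=0$, stop. Otherwise set $x_1=x_0$ and $k=2$.

**Step 1:** Define a *trial of radius* $t>0$ as follows. For all $L',R'\in\{2^i:i\in\mathbb Z,\ |i|\le k\}$, run Algorithm 3 with $\varepsilon=2^{-3k}$ on
$$\tilde H(x)=\frac{H(x_0+R'x)}{L'R'},\qquad X=\{x:\ x_0+R'x\in C,\ \|x\|\le\min\{1,t/R'\}\}.$$
Abandon a run if an instruction cannot be carried out, or if it exceeds the step bound in Lemma 2.8. The trial *succeeds*, with point $x_0+R'x$, if some output $x$ satisfies $\|H(x_0+R'x)\|\le2^{-k}$.

**Step 2:** If the trial of radius $2^k$ fails, set $x_k=x_{k-1}$. Otherwise bisect $[0,2^k]$ a total of $2k$ times. Keep the lower half when the trial at the midpoint succeeds, and the upper half when it fails. Let $x_k$ be the point of the last successful trial.

**Step 3:** Increase $k$ by one and go to Step 1.

**Remark 2.3.** We use exact real arithmetic and count evaluations of $H$, which may be made anywhere in $\mathbb R^n$. The set $C$ is known, so the auxiliary convex problems need no evaluations.

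The suppositions are the following.

$(Q_1)$ There are a continuously differentiable map $\Phi:\mathbb R^n\to\mathbb R^n$ and constants $\kappa\ge1$, $\beta\ge0$ such that $\Phi\circ H$ is monotone and, for all $v,w,w'$,
$$\|\Phi'(w)\|\le1,\qquad\langle\Phi'(w)v,v\rangle\ge\|v\|^2/\kappa,\qquad\|\Phi'(w)-\Phi'(w')\|\le\beta\|w-w'\|.$$

$(Q_2)$ $H$ is Lipschitz continuous with constant $L>0$.

$(Q_3)$ $S\neq\emptyset$.

The bound $1$ in $(Q_1)$ only fixes the scale of $\Phi$, and $\Phi'$ need not be symmetric. After subtracting a constant we may assume $\Phi(0)=0$. We write $A=\Phi'(0)$.

Call $(H,X)$ *normalized* if $H$ is $1$-Lipschitz, $(Q_1)$ holds with $\kappa=\beta=k$, and $X\subset\mathbb B(0,1)$ is a closed convex set containing a zero $x^*$ of $H$. Lemmas 2.4–2.6 and 2.8 assume a normalized pair.

**Lemma 2.4.** *Let $\mu>0$ and $y\in\mathbb R^n$.*

(i) *For any $u,u'$ and $e=H(u)-H(u')+\mu(u-u')$,*
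$$\|H(u)-H(u')\|\le k\|e\|,\qquad\mu\|u-u'\|\le2k\|e\|.$$

(ii) *$F_\mu$ has exactly one zero $z_\mu$, and $\|z_\mu-y\|\le k\|y-x^*\|$.*

(iii) *With $M=\Phi'(H(z_\mu))^T$, every $u$ satisfies*
$$\langle F_\mu(u),M(u-z_\mu)\rangle\ge-5k^3\|u-z_\mu\|\,\|F_\mu(u)\|^2. \tag{2.3}$$

*Proof.* (i) Put $h=H(u)$ and $h'=H(u')$. Strong monotonicity of $\Phi$ and monotonicity of $\Phi\circ H$ give
$$\|h-h'\|^2/k\le\langle\Phi(h)-\Phi(h'),e\rangle\le\|h-h'\|\,\|e\|.$$
This is the first bound. The second follows from the triangle inequality.

(ii) The map $z\mapsto\Phi(H(z))-\Phi(\mu(y-z))$ is continuous and strongly monotone, so it has exactly one zero [10, Section 6.4]. Since $\Phi$ is injective, its zeros are those of $F_\mu$. Apply (i) to $z_\mu$ and $x^*$. Then $e=\mu(y-x^*)$ and $H(z_\mu)=\mu(y-z_\mu)$, which gives the bound.

(iii) Let $\Delta=H(u)-H(z_\mu)$ and $e=\Delta+\mu(u-z_\mu)=(1+\mu)F_\mu(u)$. By (i) and Lipschitz continuity,
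$$(1+\mu)\|\Delta\|\le k\|e\|+\mu\|u-z_\mu\|\le3k\|e\|,$$
so $\|\Delta\|\le3k\|F_\mu(u)\|$. Taylor's formula for $\Phi$ and monotonicity of $\Phi\circ H$ yield
$$\langle\Delta,M(u-z_\mu)\rangle\ge-\tfrac k2\|\Delta\|^2\|u-z_\mu\|.$$
Add the nonnegative term $\mu\langle u-z_\mu,M(u-z_\mu)\rangle$ on the left and divide by $1+\mu$. ∎

**Lemma 2.5.** *If $\|y\|\le D/2$, Algorithm 1 returns $z$ with $\|H(z)+\lambda(z-y)\|\le\lambda\sigma$. Its number of steps is polynomial in $n$, $k$ and $\log(1/(\lambda\sigma))$.*

*Proof.* Fix $\mu$, write $F=F_\mu$, and suppose that
$$\|c-z_\mu\|\le r. \tag{2.4}$$
Let $\theta=(M,M(z_\mu-c)/r)$, with $M$ as in Lemma 2.4. The ball of radius $\eta/(16k)$ about $\theta$ lies in $\mathcal M$, and hence in the initial ellipsoid. We show that Step 3 retains this ball.

The map $F$ is $1$-Lipschitz and $\|N^{-1}\|\le2k$. Therefore
$$\|F(x)\|\le\|x-z_\mu\|\le5kr,\qquad\|F(u)-F(x)\|\le\|u-x\|\le\tfrac12\|F(x)\|,$$
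and $\|u-z_\mu\|\le8kr$. At the centre,
$$g(N,b)=-\frac{\langle F(u),F(x)\rangle}{4k}\le-\frac{\|F(x)\|^2}{8k}.$$
By (2.3),
$$g(\theta)=\langle F(u),M(u-z_\mu)\rangle\ge-90k^4r\|F(x)\|^2=-\frac{\|F(x)\|^2}{16k}.$$
The gradient of $g$ has norm at most $10kr\|F(u)\|\le\|F(x)\|$, and $\|F(x)\|>\eta$. So the ball is retained. Comparing volumes, Step 4 is reached after at most $2m(m+1)\ln(32k\sqrt{n+1}/\eta)$ cuts.

It remains to verify (2.4). Lemma 2.4(ii) gives $\|z_\mu-y\|\le kD$ for every $\mu$. For the first value of $\mu$,
$$\|z_\mu-y\|=\|H(z_\mu)\|/\mu\le\|z_\mu-x^*\|/\mu\le2kD/\mu=r.$$
Now let $x$ be accepted for $\mu$, and let $\mu'$ be the next value. Two applications of Lemma 2.4(i) give
$$\|x-z_\mu\|\le\frac{2k(1+\mu)\eta}\mu\le2k\sigma\le\frac r2,$$
$$\|z_{\mu'}-z_\mu\|\le2k\Big(1-\frac{\mu'}\mu\Big)\|z_{\mu'}-y\|\le\frac r2.$$
Thus (2.4) persists. At most $2+(4k^2D/r)\ln(2kD/(r\lambda))$ values of $\mu$ occur. The final error is at most $(1+\lambda)\eta\le\lambda\sigma$. ∎

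Define the compact convex sets
$$Z_j=\operatorname{conv}\{x:\ \|x\|\le D^2,\ \|H(x)\|\le\delta_j\}.$$
They increase with $j$, and each contains $x^*$.

**Lemma 2.6.** *Let $\|y\|\le D/2$ and $0\le j<J$. Put $z=Q_j(y)$, $\lambda=\delta_{j+1}/D^2$ and $\nu=H(z)/\lambda$.*

(i) *We have $\|\nu-(y-z)\|\le\sigma$, $\|H(z)\|\le\delta_{j+1}$ and $z\in Z_{j+1}$.*

(ii) *For every $x\in Z_j$, $\langle A\nu,x-z\rangle\le\sigma^2$.*

(iii) *If $t\ge\sigma$ and $\operatorname{dist}(y,Z_j)\le t$, then $\|\nu\|\le3kt$ and $\|z-y\|\le4kt$.*

*Proof.* (i) The first bound is Lemma 2.5. Lemma 2.4(i), applied to $z$ and $x^*$, gives $\|\nu\|\le k\|\nu+z-x^*\|\le kD$. Hence $\|H(z)\|\le\delta_{j+1}$ and $\|z\|\le D^2$.

(ii) The inequality is affine in $x$, so we may assume $\|x\|\le D^2$ and $\|H(x)\|\le\delta_j$. Monotonicity gives
$$\langle\Phi(H(z)),x-z\rangle\le\langle\Phi(H(x)),x-z\rangle\le2D^2\delta_j.$$
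Also $\|\Phi(H(z))-\lambda A\nu\|\le\frac k2\|H(z)\|^2\le\frac k2\lambda kD\,\delta_{j+1}$. Since $\delta_j/\delta_{j+1}=\sigma^3$ and $\delta_{j+1}\le\sigma^3$, division by $\lambda$ yields
$$\langle A\nu,x-z\rangle\le(2D^4+k^2D^3)\sigma^3\le\sigma^2.$$

(iii) Take $x\in Z_j$ with $\|y-x\|\le t$, so that $\|\nu-(x-z)\|\le2t$. By (ii),
$$\|\nu\|^2/k\le\langle A\nu,\nu\rangle\le2t\|\nu\|+t^2.$$
Either $\|\nu\|\le t$, or the right side is at most $3t\|\nu\|$. In both cases $\|\nu\|\le3kt$, and (i) gives the remaining bound. ∎

**Lemma 2.7.** *Let $\mathbb B(0,1)\subset K_0\subset\dots\subset K_q$ be closed convex subsets of $\mathbb R^d$. Suppose $T_i$ accepts every point of $K_i$ and no point outside $K_{i+1}$. Then Algorithm 2 makes $(2n)^{O(1)}$ tests, all in $\mathbb B(0,\rho+1)$. It returns a point whenever $Y\cap K_0\ne\emptyset$.*

*Proof.* If $d=0$, the first test accepts. Let $d\ge1$. A tested point $v'/\varphi_i(v')$ with $t=\|v'-y\|$ has norm at most $(\rho+t)/(1+10t^2)\le\rho+1$.

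Throughout Step 2, the point $v/\varphi_\ell(v)$ has been rejected by $T_{q-1-\ell}$. It therefore lies outside $K_{q-1-\ell}$, and in particular outside the unit ball. Thus $\varphi_\ell(v)<\rho+\|v-y\|$. Since $t-10t^2\le1/40$ for all $t$, we obtain
$$\ell<\rho/(10a^2)=q-2.$$
So every requested test exists, and the bound on the number of tests follows.

When Step 2 ends, $K=K_{q-1-\ell}$ contains all the points $v'/\varphi_{\ell+1}(v')$ but not $v/\varphi_\ell(v)$. By separation there is a vector $\pi$ with
$$\langle\pi,x\rangle\le1\quad(x\in K),\qquad\langle\pi,v\rangle\ge\varphi_\ell(v).$$
Since $K$ contains the unit ball, $\|\pi\|\le1$. For $v'=v\pm ae_i$,
$$\pm a\pi_i\le\varphi_{\ell+1}(v')-\varphi_\ell(v)=\pm20a(v-y)_i+20a^2.$$
Hence $\hat\pi=20(v-y)$ satisfies $\|\hat\pi-\pi\|\le20an$ and $\|\hat\pi\|\le2$. Moreover,
$$\langle\pi,y\rangle\ge\varphi_\ell(v)-\|v-y\|\ge\tfrac{10}9-\tfrac1{40}>1.08.$$
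For $x\in Y\cap K_0$ it follows that
$$\langle\hat\pi,y-x\rangle\ge0.08-40an\rho=0.04.$$
Step 3 computes $P_Y(y-\hat\pi/100)$. By (2.1), this decreases $\|y-x\|^2$ by at least $4\cdot10^{-4}$. The initial value is at most $4\rho^2$, so Step 3 is executed at most $10^4\rho^2$ times. ∎

**Lemma 2.8.** *Algorithm 3 returns $x\in X$ with $\|H(x)\|\le\varepsilon$. Including its subroutines, it takes at most $(n+k+\log_2(1/\varepsilon))^{c_1}$ steps and evaluations, where $c_1$ is an absolute constant.*

*Proof.* Call one execution of Steps 2–4 a *pass*. Let $b_i$ be the columns of $B$, and let $\Sigma$ be the simplex with vertices $\bar z,\bar z+b_1,\dots,\bar z+b_n$. We show that at the start of each pass $B$ is nonsingular and

$$\begin{gathered}\bar z\in Z_j,\qquad\operatorname{dist}(\bar z,X)\le\gamma,\\ \operatorname{dist}(x,Z_j)\le\sigma\quad\text{and}\quad\operatorname{dist}(x,X)\le3\gamma\qquad(x\in\Sigma).\end{gathered} \tag{2.5}$$

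*(i) Preservation of (2.5).* Lemma 2.6(iii) with $t=1$ gives $\|Q_0(0)\|\le4k$, so (2.5) holds at the first pass. It also holds after each halving, because $B$ is reset to $\sigma I$.

Suppose a column is exchanged. Since
$$W^{-1}(z-p)=2nB^{-1}(z-\bar z)-\mathbf 1,$$
condition (2.2) gives $\|B^{-1}(z-\bar z)\|\ge4n$. The selected entry has modulus at least $4$, so $|\det B|$ at least doubles. The new vertex $(z+\bar z)/2$ lies in $Z_j$ for the updated $j$, and it is within $3\gamma$ of $X$. Convexity gives (2.5).

By (2.5), $\|b_i\|\le2+4\gamma\le21k$, so $|\det B|\le D^n$. For each $\gamma$ there are therefore at most $n\Lambda$ exchanges, and passes occur for at most $\Lambda$ values of $\gamma$. At most $2n\Lambda^2$ passes are started, so every call $Q_i$ has $i<J$. Also $\|p\|\le16k$ and $\|W\|\le11k$. Thus $\iota(\mathbb B(0,\rho+1))$ and the arguments in Step 3(a) lie in $\mathbb B(0,D/2)$, and Lemma 2.6 applies to them.

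It remains to prove that Step 4 can be carried out. Assume that no candidate satisfies (2.2). We shall find one within $\gamma/2$ of $X$. Below, $j$ denotes its value at the start of the pass.

For $w\in\mathbb R^n$ with $\|w\|\le1$, the entries of $(\mathbf 1+w)/(2n)$ are nonnegative and sum to at most $1$. Together with $\varepsilon<2\gamma$, this gives
$$\iota(\mathbb B(0,1))\subset\Sigma,\qquad\sigma\le\tau,\qquad D^{q+7}\tau=\Gamma\tau/D\le\gamma/100. \tag{2.6}$$

Let $U=\operatorname{span}(f_1,\dots,f_d)$ and write $x^*=\iota(v^*)+u^*$ with $u^*\perp U$. Let $t$ be the largest number in $(0,1]$ with $t\|v^*\|\le\rho$. Put
$$\bar v=tv^*,\qquad\bar u=tu^*,\qquad\bar x=(1-t)p+tx^*=\iota(\bar v)+\bar u.$$
Then $\operatorname{dist}(\bar x,Z_j)\le\sigma$ and $\operatorname{dist}(\bar x,X)\le3\gamma$.

*(ii) The bound $\|\bar u\|\le D^6\tau$.* Put $\alpha=D^2\tau$. Consider a candidate $z=Q_j(p\pm\alpha f_i)$ with $i>d$, and its vector $\nu$ from Lemma 2.6. Part (iii) of that lemma gives $\|\nu\|\le6k\alpha$ and $\|z-p\|\le9k\alpha$. In particular $\operatorname{dist}(z,X)\le5\gamma$. Since (2.2) fails and $s_{d+1},\dots,s_n\le\tau$,
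$$\|P_{U^\perp}(z-p)\|\le9n^2\tau. \tag{2.7}$$
For every $x$ within $\sigma$ of $Z_j$, Lemma 2.6(ii) gives
$$\langle A\nu,x-p\rangle\le\sigma^2+\|\nu\|(\sigma+\|z-p\|)\le D^2\alpha^2.$$
Applying this on $\iota(\mathbb B(0,1))$ and scaling, we get $|\langle A\nu,\iota(v)-p\rangle|\le D^2\alpha^2\|v\|$ for all $v$. Applying it also to $\bar x$, we obtain
$$|\langle A\nu,h\rangle|\le\frac{D^2\alpha^2}{\Gamma\tau}\|h\|\quad(h\in U),\qquad\langle A\nu,\bar u\rangle\le(1+\rho)D^2\alpha^2. \tag{2.8}$$

Suppose $\|\bar u\|>D^6\tau=D^4\alpha$. The map $h\mapsto P_UA^Th$ is invertible on $U$, because $\langle A^Th,h\rangle>0$ for $h\ne0$. Hence there is $h\in U$ such that $w=\bar u+h$ satisfies $\xi:=A^Tw\in U^\perp$. Orthogonality gives $\|\bar u\|,\|h\|\le\|w\|$, and $(Q_1)$ gives $\|\xi\|\ge\|w\|/k$. Since $\Gamma\tau\ge D^4\alpha$, (2.8) shows that every candidate of type (a) satisfies
$$\langle\nu,\xi\rangle=\langle A\nu,w\rangle\le\frac{(2+\rho)\alpha\|w\|}{D^2}\le\frac{\alpha\|w\|}D.$$
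Now choose $i>d$ and the sign so that $\pm\langle f_i,\xi\rangle\ge\|\xi\|/n$. For that candidate, Lemma 2.6(i) and (2.7) give
$$\langle\nu,\xi\rangle\ge\Big(\frac\alpha n-9n^2\tau-\sigma\Big)\|\xi\|\ge\frac{\alpha\|w\|}{2nk}.$$
This contradicts $D>2nk$.

*(iii) The candidates of type (b).* Define
$$K_i=\{v:\operatorname{dist}(\iota(v),Z_{j+i})\le D^{7+i}\tau\},\qquad0\le i\le q.$$
These sets are closed, convex and increasing. By (2.5), (2.6) and part (ii), $K_0$ contains the unit ball and $\bar v$. By Lemma 2.6(iii), $T_i$ accepts all of $K_i$. By Lemma 2.6(i), it accepts nothing outside $K_{i+1}$. Thus Lemma 2.7 applies, and each output $y$ gives a candidate $z$ with
$$\|z-\iota(0.9y)\|\le\Gamma\tau/D\le\gamma/100.$$

If $t<1$, then $\|\bar v\|=\rho$ and $\operatorname{dist}(\iota(\bar v),X)\le4\gamma$, so $\bar v$ belongs to some $Y_i^\pm$. Algorithm 2 returns a point $y$ of that set. Since $\iota(0.9y)=0.9\,\iota(y)+0.1\,p$, its candidate has $\operatorname{dist}(z,X)\le5\gamma$. Moreover,
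$$\|W^{-1}(z-p)\|\ge|\langle f_i,z-p\rangle|/s_i\ge10.8n^2-1\ge9n^2.$$
This is (2.2), which was excluded. Hence $t=1$, so $\bar x=x^*$ and $\bar v\in Y_0$. Algorithm 2 returns a point of $Y_0$, whose candidate satisfies
$$\operatorname{dist}(z,X)\le0.09\gamma+0.3\gamma+0.01\gamma<\gamma/2.$$
So Step 4 can always be carried out.

*(iv) Output and cost.* The final $\bar z$ is an output of some $Q_i$. Therefore
$$\|H(P_X(\bar z))\|\le\delta_J+\gamma\le\sigma^3+\varepsilon/2\le\varepsilon.$$
The numbers $q$, $\Lambda$, $J$ and $\log(1/\sigma)$ are polynomially bounded in $n$, $k$ and $\log(1/\varepsilon)$. Every call to Algorithm 1 has $\log(1/\lambda)\le3J\log(1/\sigma)+2\log D$. Lemmas 2.5 and 2.7, with the bound on the number of passes, give the stated cost. ∎

**Theorem 2.9.** *Suppose that $(Q_1)$–$(Q_3)$ hold and $x_0\in C\setminus S$. Put $R=\operatorname{dist}(x_0,S)$ and*
$$k_0=\big\lceil\max\{2,\ \kappa,\ 4\beta LR,\ 1+|\log_2L|,\ 1+|\log_2R|\}\big\rceil.$$
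*The sequence $\{x_k\}\subset C$ generated by Algorithm 4 has the following properties.*

(i) *Iteration $k$ uses at most $(n+k)^{c_2}$ evaluations of $H$, where $c_2$ is an absolute constant.*

(ii) *For every $k\ge k_0$,*
$$\|H(x_k)\|\le2^{-k},\qquad\|x_k-x_0\|\le R+2^{-k}.$$

(iii) *The sequence converges to $P_S(x_0)$.*

*In particular, for $0<\varepsilon\le1$, a point $x\in C$ with $\|H(x)\|\le\varepsilon$ is found within $(n+k_0+\log_2(1/\varepsilon))^{O(1)}$ evaluations.*

*Proof.* (i) An iteration has at most $2k+1$ trials. Each consists of $(2k+1)^2$ runs, and each run is stopped after at most $(n+4k)^{c_1}$ steps.

(ii) Let $k\ge k_0$ and $t\ge R$. One of the pairs tried satisfies $L\le L'<2L$ and $R\le R'<2R$. For this pair $\tilde H$ is $1$-Lipschitz and has a zero in $X$. Put
$$\tilde\Phi(w)=\Phi(L'R'w)/(L'R').$$
Then $\tilde\Phi\circ\tilde H$ is monotone, and $(Q_1)$ holds with constants $\kappa\le k$ and $\beta L'R'\le k$. The pair $(\tilde H,X)$ is therefore normalized. By Lemma 2.8 the run is completed, and its point has residual at most $L'R'2^{-3k}\le2^{-k}$.

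So every trial of radius at least $R$ succeeds, including that of radius $2^k$. The left endpoint in the bisection stays below $R$, and the final interval has length $2^{-k}$. Its right endpoint is the radius of the trial that supplies $x_k$. This proves both bounds.

(iii) The zeros of $H$ are those of the continuous monotone map $\Phi\circ H$, and so form a closed convex set. Hence $S$ is closed and convex. By (ii), $\{x_k\}$ is bounded and each cluster point lies in $S\cap\mathbb B(x_0,R)=\{P_S(x_0)\}$.

The last assertion follows by summing (i) up to $k=\max\{k_0,\lceil\log_2(1/\varepsilon)\rceil\}$. ∎

**Remark 2.10.** The hypotheses of [1, Theorem 2.8] are the case $\Phi=\mathrm{id}$, $\kappa=1$, $\beta=0$. Theorem 2.9 concerns Algorithm 4 and makes no claim about the algorithms of [1] under $(Q_1)$. The exponent $c_2$ is large. For a mapping known to be monotone, existing cutting-plane methods are cheaper, so the gain over those methods is the class of equations solved.

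## 3. An example and two lower bounds

**Example 3.1.** Identify $\mathbb R^2$ with the complex plane. Choose a smooth function $\theta:[0,\infty)\to[-\pi/3,\pi/3]$ that is constant near $0$ and near infinity, takes the values $0$ and $\pm\pi/3$, and satisfies $|t\theta'(t)|\le1/4$. Put
$$\Psi(u)=e^{\mathrm i\theta(|u|)}u,\qquad H(u)=\Psi(\Psi(u))=e^{2\mathrm i\theta(|u|)}u.$$
The Jacobian of $\Psi$ is within $1/4$ of a rotation through at most $\pi/3$. Its norm is thus at most $5/4$, and its symmetric part is at least $I/4$. The same is true of $\Psi^{-1}(w)=e^{-\mathrm i\theta(|w|)}w$. Both Jacobians are smooth and constant outside a compact set. So $(Q_1)$ holds with $\Phi=\frac45\Psi^{-1}$ and $\kappa=5$, and $H$ is Lipschitz with the single zero $0$.

Suppose a matrix $N$ satisfies $\langle NH(u),u\rangle\ge0$ for all $u$. Then every unit vector $v$ satisfies $\langle e^{\mathrm i\phi}v,N^Tv\rangle\ge0$ for $\phi=0,\pm2\pi/3$. The three vectors $e^{\mathrm i\phi}v$ sum to zero and span the plane, so $N^Tv=0$. Hence $N=0$. No change of inner product or linear recombination of the equations restores (1.3).

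Conversely, (1.3) allows nonconvex zero sets, so it does not imply $(Q_1)$. The next result shows that the natural common weakening of the two conditions is intractable. It also shows that the order of the factors in (1.4) matters.

**Theorem 3.2.** *Let $n\ge3$, and consider either of the following classes.*

(a) *$H=G\circ\Psi$, where $G$ is monotone, $\|\Psi'-I\|\le1/2$, and $\Psi'$ is $2$-Lipschitz.*

(b) *For some $x^*\in S$ and some symmetric matrix $M$ with $I/800\preceq M\preceq I$, we have $\langle MH(z),z-x^*\rangle\ge0$ for all $z$.*

*For each class there are a hyperplane $C$, a point $x_0\in C$ and a distribution of instances with $L\le41$ and $R\le2$ that have the following property. Any randomized algorithm using at most $T$ evaluations returns $x\in C$ with $\|H(x)\|<1/4$ with probability at most $(T+1)e^{-(n-1)/72}$.*

*Proof.* Let $u$ be uniform on the unit sphere of $e_1^\perp$. In each case we construct a fixed map $H_0$ with $\|H_0\|\ge1/4$ on $C$, and an instance $H_u$ that agrees with $H_0$ outside
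$$V_u=\{z\neq0:\ \langle z,u\rangle\ge\|z\|/6\}.$$
For a uniform unit vector $u\in\mathbb R^d$, a fixed unit vector $v$ and $0\le t<1$, the probability that $\langle u,v\rangle\ge t$ is at most $e^{-dt^2/2}$ [14, Lemma 2.2]. So a fixed point lies in $V_u$ with probability at most $e^{-(n-1)/72}$.

Fix the algorithm's random choices and run it on $H_0$. If its queries and its output avoid $V_u$, the run on $H_u$ is identical and fails. A union bound gives the theorem, once the maps are constructed.

(a) Let $C=e_1^\perp$, $x_0=0$ and $H_0(z)=G(z)=(z_1+\frac14)_+e_1$. Put
$$\Psi(z)=z-\tfrac14\big(1-\|z-2u\|^2\big)_+^2\,e_1,\qquad H_u=G\circ\Psi.$$
The gradient of $(1-\|v\|^2)_+^2$ has norm at most $2$ and is $8$-Lipschitz. So $\Psi$ has the required properties, and $H_u$ is $\frac32$-Lipschitz. Also $H_u(2u)=0$, and $H_u=H_0$ outside $\mathbb B(2u,1)\subset V_u$.

(b) Let $C=\{z:z_1=2\}$, $x_0=2e_1$, $x^*=2e_1+2u$ and $H_0(z)=z-P_{\mathbb B(0,1)}(z)$. Put
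$$\chi(z)=\min\{1,\ (20\operatorname{dist}(z,[0,x^*])-1)_+\},\qquad H_u=\chi H_0.$$
Then $H_u(x^*)=0$. The function $\chi$ varies only in $\mathbb B(0,3)$, where $\|H_0\|\le2$, so $H_u$ is $41$-Lipschitz.

Let $M$ have eigenvalue $1/800$ along $x^*$ and eigenvalue $1$ on the orthogonal complement. Write $z=s\,x^*/\|x^*\|+z_\perp$ with $z_\perp\perp x^*$. Then
$$\langle Mz,z-x^*\rangle=\frac{s(s-2\sqrt2)}{800}+\|z_\perp\|^2.$$
This is negative only if $0<s<2\sqrt2$ and $\|z_\perp\|<1/20$, and there $\chi=0$. Since $H_u(z)$ is a nonnegative multiple of $z$, condition (b) holds.

Finally, $H_u(z)\ne H_0(z)$ requires $\|z\|>1$ and $\operatorname{dist}(z,[0,x^*])<1/10$. In that case $\|z\|\le3$ and $\langle z,u\rangle\ge0.9/\sqrt2-0.1>1/2$, so $z\in V_u$. ∎

## 4. Conclusion

A solvable Lipschitz monotone system with convex constraints remains tractable when its values pass through an unknown smooth, strongly monotone map. Algorithm 4 converges to the nearest solution, with an evaluation count polynomial in $n$, $\kappa$, $\beta LR$, $|\log L|$, $|\log R|$ and $\log(1/\varepsilon)$. The result is theoretical, and no numerical experiments were carried out. We do not know whether such a bound holds when $\Phi$ is strongly monotone and Lipschitz but not smooth, or when it is an arbitrary smooth bi-Lipschitz diffeomorphism.
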